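# Oracle inference for the Gaussian copula model adjusted for linear regression with many covariates: the threshold $n^{3/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the Gaussian copula of the error vector in a linear regression with $n$ observations, $q$ covariates and a fixed number of responses. Zhao, Gijbels and Van Keilegom proved that the normal scores estimator computed from residual ranks is asymptotically equivalent to the oracle estimator that sees the errors. Their theorem needs smooth margins and a coefficient error of order $o(n^{-1/4})$, an accuracy that corresponds to $q=o(n^{1/2})$. We construct an estimator that is equivalent to the oracle for all continuous margins whenever $q\le n^{3/4}/\log^6n$. The covariates are independent of the errors and sub-exponential; four moments suffice if $q$ is bounded. The exponent $3/4$ is optimal: if $q/(n^{3/4}\log^2n)\to\infty$, no estimator is uniformly $\sqrt n$-consistent, even with Gaussian covariates and uniformly Lipschitz marginal densities. For $q\le n^\alpha$ with $\alpha<1$, the minimax rate is $n^{-1/2}+(q/n)^2$ up to logarithmic factors. The estimator involves a combinatorial search, and our results concern statistical accuracy only.

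*MSC 2020 subject classifications:* Primary 62G20, 62H05; secondary 62C20, 62G30.

*Keywords:* Gaussian copula, many covariates, minimax rate, normal scores, residual rank, semiparametric efficiency.

## 1. Introduction

### 1.1. Background

Consider a random vector $\mathbf E=(E_1,\dots,E_p)^\top$ with continuous margins $F_1,\dots,F_p$, and put $U_k=F_k(E_k)$ and $Z_k=\Phi^{-1}(U_k)$. The vector has a Gaussian copula with correlation matrix $\mathbf R=[r_{kk'}]$ if
$$\mathbf Z=(Z_1,\dots,Z_p)^\top\sim\mathcal N_p(\mathbf 0,\mathbf R).\tag{1.1}$$
When a sample of $\mathbf E$ is observed and the margins are unknown, the normal scores rank correlation matrix $\mathbf R_n$ is semiparametrically efficient [8]. A one-step update of an initial estimator, computed from $\mathbf R_n$, is efficient in structured models $\mathbf R=\mathbf R(\boldsymbol\theta)$ [16].

### 1.2. Research objective: how many covariates can be adjusted for

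Suppose that we only observe a sample of $(\mathbf Y,\mathbf X)$, where
$$\mathbf Y=\mathbf B^\top\mathbf X+\mathbf E,\tag{1.2}$$
the covariate $\mathbf X\in\mathbb R^q$ is independent of $\mathbf E$, and $\mathbf B\in\mathbb R^{q\times p}$ is unknown. Then $\mathbf R_n$ is an oracle estimator.

Zhao, Gijbels and Van Keilegom [19] studied its counterpart $\widehat{\mathbf R}_n$ based on residual ranks. Their Theorem 3.4 gives $\sqrt n(\widehat{\mathbf R}_n-\mathbf R_n)=o_{\rm p}(1)$ for fixed $q$. It assumes bounded Lipschitz marginal densities that decay at the boundary, and an estimator of $\mathbf B$ whose rate $\delta_{\mathbf B,n}$ satisfies $\max_i\|\mathbf X_i\|\delta_{\mathbf B,n}=\mathcal O_{\rm p}(n^{-\tau})$ for some $\tau>1/4$.

Their bound contains a term of order at least $\delta_{\mathbf B,n}^2$. With $q$ covariates, the typical size of this term is $q/n$, which is negligible only if $q=o(n^{1/2})$. We determine how large $q$ can actually be.

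- **Upper bound (Theorem 3.4).** For sub-exponential covariates, arbitrary continuous margins and $q\le n/\log^6n$, a new estimator $\widetilde{\mathbf R}_n$ differs from the oracle by $o_{\rm p}(n^{-1/2})+\mathcal O_{\rm p}\{(q/n)^2\log^{11}n\}$. No density, error moment, sparsity, or rate for estimating $\mathbf B$ is assumed.
- **Lower bound (Theorem 4.1).** For Gaussian covariates and $n^{1/2}\le q\le n^\alpha$ with $\alpha<1$, every estimator has worst-case error at least of order $(q/n)^2/\log^4n$. This holds already for margins with uniformly bounded and Lipschitz densities.

Up to logarithms, the threshold is therefore $q=n^{3/4}$, which corresponds to $\delta_{\mathbf B,n}=n^{-1/8}$.

### 1.3. Relation to existing studies

#### 1.3.1. Copula estimation from residuals

The closest results are those of [19] and of Omelka, Hudecová and Neumeyer [15]. The latter paper treats general parametric copulas, with a $\sqrt n$-consistent regression estimator of fixed dimension and regularity conditions on the error densities. Non- and semiparametric regressions are covered in [20], and residual empirical copulas in [13]. These papers give conditions under which plain substitution of residuals is harmless. We work in a range where it need not be (Section 3.3).

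For a directly observed sample, T. Zhao [18] proved that $\mathbf R_n$ is within order $(\log p+\log\log n)/n$ of the latent Gaussian sample correlation matrix. The high dimension there is $p$, and the observations are not residuals. We know of no earlier minimax result for $\mathbf R$ in Model (1.2) with growing $q$.

#### 1.3.2. Many covariates, and the tools that we borrow

A first-order bias at $q\asymp n^{1/2}$ is known for residual empirical processes [10]. It also arises for smooth two-step estimators, where a jackknife removes it if $q=\mathcal O(n^{1/2})$ [5].

Our regression estimator minimizes a distance from independence [3, 11], over test sets of the type introduced by Yatracos [17]. Hellinger-type guarantees obtained from Vapnik–Chervonenkis theory are familiar from $\rho$-estimation [1]. Conditional ranks estimated by distribution regression appear in [6]. Independent copies of a nuisance estimator are used to reduce bias in [12, 14]. The lower bound hides a periodic structure behind an unknown linear form, an idea that also underlies the continuous learning-with-errors problem [4].

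The main new ingredient is Proposition 3.2. After a suitable regression fit, an arbitrary continuous margin is automatically almost linear along the shifts caused by the regression error.

### 1.4. Organization of the paper

The model and the estimator are described in Section 2, and the upper bound is in Section 3. Section 4 contains the lower bound and the consequence for structured models. Section 5 lists what remains open. All proofs are collected in Sections A and B of the supplement that follows it.

### 1.5. Notations

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_r$ for the $L_r$ norm of a random variable. For a distribution function $F$, $F(I)$ is the mass of the interval $I$ and $F^\leftarrow$ is the quantile function. The standard normal density is $\phi$. Derivatives of a function $J$ on $\mathbb R^2$ are written as multilinear forms $J',J'',\dots$.

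Constants, including those implicit in $\lesssim$, depend only on the quantities $p,\kappa,\alpha$ and the cut-off function $\omega$ introduced below. We always take $n$ large enough in terms of these.

## 2. Model setup and estimation from adjusted residual ranks

### 2.1. Formal model setup

Let $(\mathbf Y_i,\mathbf X_i,\mathbf E_i)$, $i\in[n]$, be independent copies of $(\mathbf Y,\mathbf X,\mathbf E)$ satisfying (1.2).

**Assumption 2.1.** The dimension $p$ and a constant $\kappa\ge4$ are fixed, and the following hold.

(i) The margins are continuous, (1.1) holds, and $|r_{kk'}|\le1-1/\kappa$ for $k\ne k'$.

(ii) $\mathbf X$ is independent of $\mathbf E$ and has a nonsingular covariance matrix, and $q\le n/\log^6n$.

(iii) The standardized vector $\widetilde{\mathbf X}=(1,(\mathbf X-\mathbb E\mathbf X)^\top\operatorname{cov}(\mathbf X)^{-1/2})^\top$ satisfies one of these conditions:

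- (a) $\mathbb P(|\mathbf u^\top\widetilde{\mathbf X}|>t)\le2e^{-t/\kappa}$ for all unit vectors $\mathbf u$ and all $t>0$;
- (b) $\mathbb E\|\widetilde{\mathbf X}\|^4\le\kappa$.

Condition (b) forces $q$ to be bounded. The law of $\mathbf X$ is unknown and may be discrete. Everything except $p$ and $\kappa$ may change with $n$, so statements proved under Assumption 2.1 hold uniformly over the laws that satisfy it.

### 2.2. Estimation procedures

#### 2.2.1. The oracle estimator

Replace $E_{i,k}$ by $\Phi^{-1}$ of its rank divided by $n+1$. Rescale the resulting vector to have length $\sqrt n$, and call it $\mathbf a_k$. Then $\mathbf R_n$ has entries $r_{n,kk'}=\mathbf a_k^\top\mathbf a_{k'}/n$. For fixed $\mathbf R$, Theorem 3.1 of [8] gives
$$r_{n,kk'}-r_{kk'}=\frac1n\sum_{i\in[n]}\psi_{kk'}(\mathbf Z_i)+o_{\rm p}(n^{-1/2}),\qquad\psi_{kk'}(\mathbf z)=z_kz_{k'}-\frac{r_{kk'}}2(z_k^2+z_{k'}^2).\tag{2.1}$$
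Neither side depends on the margins.

#### 2.2.2. The proposed estimator

Put
$$m=\lfloor n/\log n\rfloor,\qquad K=\lceil n^{1/5}\rceil,\qquad L=(\log\log n)^{1/4}.$$
Split $[n]$ into $S_0=[2m]$, three blocks $S_1,S_2,S_3$ of size $m$, and a main block $S_4$ of size $n'=n-5m$.

**Step 1: regression.** Knots $\tau_1\le\dots\le\tau_{K^3-1}$, together with $\tau_0=-\infty$ and $\tau_{K^3}=\infty$, divide $\mathbb R$ into the cells $I_a=(\tau_{(a-1)K},\tau_{aK}]$, $a\in[K^2]$. For $e\in I_a$, let $N_{\boldsymbol\tau}(e,w)$ be the number of finite knots in $I_a+w$. Let $\mathcal C$ consist of all subsets of $\mathbb R^2$ of the form $\{N_{\boldsymbol\tau}\ge j\}$ or $\{N_{\boldsymbol\tau}\le j\}$.

Fix $k\in[p]$ and write $\mathbf X_i'=\mathbf X_{m+i}$. For $\mathbf b,\mathbf d\in\mathbb R^q$, let $P_{\mathbf b,\mathbf d}$ and $P'_{\mathbf b,\mathbf d}$ be the empirical distributions, over $i\in[m]$, of
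$$\big(Y_{i,k}-\mathbf b^\top\mathbf X_i+\mathbf d^\top\mathbf X_i,\ \mathbf d^\top(\mathbf X_i'-\mathbf X_i)\big)\quad\text{and}\quad\big(Y_{i,k}-\mathbf b^\top\mathbf X_i+\mathbf d^\top\mathbf X_i',\ \mathbf d^\top(\mathbf X_i-\mathbf X_i')\big).\tag{2.2}$$
If $\mathbf b$ is the true column $\mathbf B_k$, the two vectors have the same law, as exchanging $\mathbf X_i$ and $\mathbf X_i'$ shows. We let $\widehat{\mathbf B}_k$ minimize
$$T_k(\mathbf b)=\sup_{\mathbf d\in\mathbb R^q,\ C\in\mathcal C}\Big|\sqrt{P_{\mathbf b,\mathbf d}(C)}-\sqrt{P'_{\mathbf b,\mathbf d}(C)}\Big|.$$
This criterion takes finitely many values and is semialgebraic in $\mathbf b$ and the data, so a Borel measurable minimizer exists. The residuals are $\widehat E_{i,k}=Y_{i,k}-\widehat{\mathbf B}_k^\top\mathbf X_i$.

**Step 2: adjusted ranks.** For $l\in[3]$, regress $\mathbb 1\{\widehat E_{j,k}\le t\}$ on $(1,\mathbf X_j)$, $j\in S_l$, by least squares. Let $\widehat G_k^{(l)}(t\mid\mathbf x)$ be the fitted value at $\mathbf x$, or zero if the fit is not unique. Define
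$$\widehat U^{(l)}_{i,k}=\widehat G_k^{(l)}(\widehat E_{i,k}\mid\mathbf X_i),\qquad i\in S_4.$$
A regression on the intercept alone would give ordinary residual ranks relative to $S_l$.

**Step 3: estimating equation.** Fix an even $C^\infty$ function $\omega$ with $\mathbb 1_{[-1,1]}\le\omega\le\mathbb 1_{[-2,2]}$, and let $\varphi(z)=\int_0^z\omega(t/L)\,dt$. With $G$ standard normal and $\varrho\in[-1,1]$, put
$$\mathcal P_\varrho f(z)=\mathbb Ef\big(\varrho z+\sqrt{1-\varrho^2}\,G\big),\qquad\mu(\varrho)=\mathbb E[\varphi(G)\mathcal P_\varrho\varphi(G)].$$
Let $\chi_\varrho$ be the primitive of $\varphi'\,\mathcal P_\varrho\varphi$ with $\mathbb E\chi_\varrho(G)=0$, and set
$$\Psi_\varrho(u_1,u_2)=\varphi(z_1)\varphi(z_2)-\mu(\varrho)-\chi_\varrho(z_1)-\chi_\varrho(z_2),\qquad z_j=\Phi^{-1}(u_j).$$
This function is constant in $u_j$ near $0$ and near $1$. We extend it to $\mathbb R^2$ by keeping it constant beyond these points.

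For a smooth $J$ and $\mathbf u^1,\mathbf u^2,\mathbf u^3\in\mathbb R^2$ with mean $\bar{\mathbf u}$, write $\mathbf h^l=\mathbf u^l-\bar{\mathbf u}$ and
$$J^\circ(\mathbf u^1,\mathbf u^2,\mathbf u^3)=J(\bar{\mathbf u})-\frac1{12}\sum_{l\in[3]}J''(\bar{\mathbf u})[\mathbf h^l,\mathbf h^l]+\frac16J'''(\bar{\mathbf u})[\mathbf h^1,\mathbf h^2,\mathbf h^3].\tag{2.3}$$
For $k\ne k'$, put $\widehat{\mathbf U}^{(l)}_i=(\widehat U^{(l)}_{i,k},\widehat U^{(l)}_{i,k'})$ and
$$\Lambda_n(\varrho)=\frac1{n'}\sum_{i\in S_4}\Psi_\varrho^\circ\big(\widehat{\mathbf U}^{(1)}_i,\widehat{\mathbf U}^{(2)}_i,\widehat{\mathbf U}^{(3)}_i\big).$$
Let $\widetilde r_{n,kk'}$ be the smallest minimizer of $|\Lambda_n|$ on $[-1,1]$. The estimator $\widetilde{\mathbf R}_n$ has these off-diagonal entries and unit diagonal.

## 3. Asymptotics of the estimator based on adjusted residual ranks

Assumption 2.1 is in force throughout this section. Define
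$$\epsilon^2=\frac{(q+n^{3/5})\log^3n}{n},\qquad M=\begin{cases}6\kappa\log n&\text{under (a)},\\ \epsilon^{-1/2}&\text{under (b)},\end{cases}\qquad\Delta_n=\epsilon^4M^2\log^2n.$$
Note that $M\ge\log n$ and $\epsilon\log n\lesssim(\log n)^{-1/2}$.

We outline the argument, ignoring logarithms. An ordinary residual rank has a systematic error of order $\epsilon$, which can produce a bias of order $\epsilon^2$. Step 1 makes this error linear in $\mathbf X$ up to order $\epsilon^2$. Step 2 removes the linear part and replaces it with centered noise of order $\epsilon$. Step 3 cancels the squares and cubes of that noise. What remains is of order $\epsilon^4$.

### 3.1. Results on the adjusted residual ranks

The results of this subsection concern a single coordinate $k$, which we drop from the notation. They do not use the copula.

Let $I_1,\dots,I_{K^2}$ be the cells for the knots $\tau_j=F^\leftarrow(j/K^3)$, so that $F(I_a)=K^{-2}$. Put
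$$H^2(w)=\sum_{a\in[K^2]}H_a^2(w),\qquad H_a(w)=\sqrt{F(I_a+w)}-\sqrt{F(I_a)}.$$
With $\mathbf X'$ an independent copy of $\mathbf X$, call a vector $\mathbf d$ *good* if
$$\mathbb EH^2\big(\mathbf d^\top(\mathbf X-\mathbf X')\big)\le C_0\epsilon^2.$$

**Proposition 3.1.** *For a sufficiently large constant $C_0$, the vector $\widehat{\mathbf B}_k-\mathbf B_k$ is good with probability at least $1-4/n$.*

*Proof.* See Section A.2. □

Write $D_v(t)=F(t+v)-F(t)$ and $g(v)=\sup_t|D_v(t)|$.

**Proposition 3.2.** *Let $\mathbf d$ be good. There are $v_0\in\mathbb R$, $s\ge0$ and a function $c(\cdot)$ such that $V=\mathbf d^\top\mathbf X-v_0$ and $r(e,v)=\sup_{|t-e|\le s}|D_v(t)-c(e)v|$ satisfy*
$$\|g(V)\|_4\lesssim\epsilon,\qquad\mathbb E\,r(E,V)^2\lesssim\epsilon^4M^2,\qquad\mathbb P(|V|>s)^{1/2}\lesssim\epsilon^2M^2.$$

*Proof.* See Section A.3. □

In the next result, $(\mathbf X,\mathbf E)$ is a generic observation from $S_4$. The symbol $\mathbb E_0$ denotes integration over this observation only.

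**Proposition 3.3.** *Condition on the block $S_0$, and suppose that $\widehat{\mathbf B}_k-\mathbf B_k$ is good. For each $l\in[3]$ there is an event $\Omega_l$ of probability at least $1-2/n$, determined by the covariates in $S_l$, such that*
$$(\widehat U^{(l)}-U)\mathbb 1_{\Omega_l}=\beta^{(l)}+\xi^{(l)}.$$
*Both terms are functions of $(\mathbf X,E_k)$ and the block $S_l$, and*
$$\|\beta^{(l)}\|_4+\|\xi^{(l)}\|_4\lesssim\epsilon\log n,\qquad\|\beta^{(l)}\|_2^2\lesssim\Delta_n.\tag{3.1}$$
*Moreover, for every function $w$ of $(\mathbf X,\mathbf E)$ and of the other two blocks among $S_1,S_2,S_3$,*
$$\big\|\mathbb E_0[w\,\xi^{(l)}]\big\|_2\lesssim m^{-1/2}\log(n)\,\|w\|_2.\tag{3.2}$$

*Proof.* See Section A.4. □

### 3.2. Equivalence to the oracle normal scores estimator

**Theorem 3.4.** *Under Assumption 2.1, for all $k\ne k'$,*
$$\widetilde r_{n,kk'}-r_{kk'}=\frac1n\sum_{i\in[n]}\psi_{kk'}(\mathbf Z_i)+o_{\rm p}(n^{-1/2})+\mathcal O_{\rm p}\Big(\frac{q^2\log^{11}n}{n^2}\Big).\tag{3.3}$$
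*In particular, if $\mathbf R$ is fixed and $q\le n^{3/4}/\log^6n$, then*
$$\sqrt n(\widetilde{\mathbf R}_n-\mathbf R_n)=o_{\rm p}(1).\tag{3.4}$$

*Proof.* See Section A.5. □

### 3.3. Discussion

Conclusion (3.4) is that of Theorem 3.4 in [19], without the conditions on the margins and with $q$ almost as large as $n^{3/4}$. It is obtained for a different estimator and a specific $\widehat{\mathbf B}$. We do not quantify the $o_{\rm p}(n^{-1/2})$ term in (3.3).

A simple example shows that plain residual ranks can fail soon after $q=n^{1/2}$. Let $p=2$, $r_{12}=\rho>0$, $F_1=\Phi$ and $\mathbf X\sim\mathcal N_q(\mathbf 0,\mathbf I)$. Estimate $\mathbf B_1$ by least squares, and suppose that $\mathbf B_2$ is known. Let $\boldsymbol\Pi$ be the hat matrix and $\mathbf z_k=(Z_{i,k})_{i\in[n]}$.

The residual score vector $\widehat{\mathbf a}_1$ is a function of $(\mathbf I-\boldsymbol\Pi)\mathbf z_1$. Given the covariates, it is independent of $\boldsymbol\Pi\mathbf z_1$ and of $\mathbf z_2-\rho\mathbf z_1$. Hence
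$$\widehat{\mathbf a}_1^\top\mathbf z_2=\rho\,\widehat{\mathbf a}_1^\top(\mathbf I-\boldsymbol\Pi)\mathbf z_1+\mathcal O_{\rm p}(\sqrt n)\le\rho\sqrt{n(n-q)}+\mathcal O_{\rm p}(\sqrt n).$$
Since $\mathbb E\|\mathbf a_2-\mathbf z_2\|^2\lesssim\log\log n$ by Lemma 3.1 of [18], the plain estimator satisfies
$$\widehat r_{n,12}\le\rho-\frac{\rho q}{2n}+\mathcal O_{\rm p}\Big(\sqrt{\frac{\log\log n}{n}}\Big).$$

## 4. Optimality and efficient estimation

### 4.1. Minimax lower bound

**Theorem 4.1.** *Fix $\alpha\in(1/2,1)$. Let $p=2$, $\mathbf X\sim\mathcal N_q(\mathbf 0,\mathbf I)$ and $n^{1/2}\le q\le n^\alpha$. There are a constant $c>0$ and, for each large $n$, two laws of $\mathbf E$ with the following properties.*

*(i) Both satisfy Assumption 2.1(i). Their marginal densities are bounded and Lipschitz, uniformly in $n$.*

*(ii) Let $\rho_0,\rho_1$ be their copula correlations, and let $\mathbb P_{j,\mathbf B}$ be the law of the data under error law $j$. Every estimator $\check r_n$ satisfies*
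$$\liminf_{n\to\infty}\ \max_{j\in\{0,1\}}\ \sup_{\mathbf B}\ \mathbb P_{j,\mathbf B}\Big(|\check r_n-\rho_j|\ge\frac{c\,q^2}{n^2\log^4n}\Big)\ge\frac12.$$

*Proof.* See Section B.1. □

If $q>n^\alpha$, the bound holds with $\lfloor n^\alpha\rfloor$ in place of $q$, because the remaining coefficients can be set to zero. Taking $\alpha>3/4$, we see that no estimator is uniformly $\sqrt n$-consistent when $q/(n^{3/4}\log^2n)\to\infty$.

Together with (3.3) and the usual parametric lower bound, Theorem 4.1 identifies the minimax rate in probability under Assumption 2.1. For $q\le n^\alpha$, it is $n^{-1/2}+(q/n)^2$ up to logarithmic factors. As is usual for minimax bounds, one of the least favorable margins depends on $n$.

### 4.2. Efficient estimator under constrained parametrizations

Let $\boldsymbol\theta\mapsto\mathbf R(\boldsymbol\theta)$ be one-to-one and continuously differentiable on an open subset of $\mathbb R^d$. Suppose that $\mathbf S=\mathbf R^{-1}$ exists and that the partial derivatives $\dot{\mathbf R}_1,\dots,\dot{\mathbf R}_d$ are linearly independent. With $\circ$ the entrywise product, put
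$$\mathbf G_j=-\operatorname{diag}\{(\mathbf I+\mathbf R\circ\mathbf S)^{-1}(\dot{\mathbf R}_j\circ\mathbf S)\mathbf 1\},\qquad\mathbf A_j=\mathbf S\mathbf G_j+\mathbf G_j\mathbf S+\mathbf S\dot{\mathbf R}_j\mathbf S.$$
When $\mathbf E$ is observed, the efficient score is $\dot{\mathbf l}^*(\mathbf Z)=(\frac12\mathbf Z^\top\mathbf A_j\mathbf Z)_{j\in[d]}$, with nonsingular covariance matrix $\mathbf I^*(\boldsymbol\theta)$ [16]. We use the one-step update of [16, 19] with $\widetilde{\mathbf R}_n$ as input.

**Proposition 4.2.** *Suppose that Assumption 2.1 holds, $\boldsymbol\theta$ is fixed and $q\le n^{3/4}/\log^6n$. For any $\sqrt n$-consistent $\boldsymbol\theta_n^*$, the estimator*
$$\widetilde{\boldsymbol\theta}_n=\boldsymbol\theta_n^*+\mathbf I^*(\boldsymbol\theta_n^*)^{-1}\Big(\tfrac12\operatorname{tr}\{\mathbf A_j(\boldsymbol\theta_n^*)\widetilde{\mathbf R}_n\}\Big)_{j\in[d]}$$
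*satisfies*
$$\sqrt n(\widetilde{\boldsymbol\theta}_n-\boldsymbol\theta)=\frac1{\sqrt n}\sum_{i\in[n]}\mathbf I^*(\boldsymbol\theta)^{-1}\dot{\mathbf l}^*(\mathbf Z_i)+o_{\rm p}(1).$$
*It therefore attains the semiparametric information bound of the model in which $\mathbf B$ is known.*

*Proof.* See Section B.2. □

## 5. Conclusion

With sub-exponential covariates, oracle inference on a Gaussian copula survives the estimation of almost $n^{3/4}$ regression coefficients, whatever the continuous margins are. No larger power of $n$ is possible uniformly. Two questions remain open: the exact logarithmic factors, and whether Step 1 can be replaced by a procedure that runs in time polynomial in $q$. We have not studied finite-sample performance.

## Supplement

## A. Proofs for Section 3

### A.1. Preliminaries

We use the Vapnik–Chervonenkis relative deviation inequality [2, Theorem 5.1]. Let a class of sets pick out at most $\mathcal S$ subsets of any $2m$ points, and let $P_m$ be the empirical measure of $m$ independent draws from $P$. Then each of $\sup(P-P_m)/\sqrt P$ and $\sup(P_m-P)/\sqrt{P_m}$ is at most $2\sqrt{\log(4\mathcal S/\delta)/m}$ with probability at least $1-\delta$. Consequently, with probability at least $1-2/n$,
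$$\sup\big|\sqrt{P_m}-\sqrt P\big|\le2\sqrt{\log(4n\mathcal S)/m}.\tag{A.1}$$

To bound $\mathcal S$, note that $N$ affine functions on $\mathbb R^d$ have at most $(2N+1)^d$ sign vectors. This follows from the recursion $f(N,d)\le f(N-1,d)+2f(N-1,d-1)$ for the maximal number $f(N,d)$.

Under either (a) or (b), $\|\mathbf u^\top\widetilde{\mathbf X}\|_4\lesssim\|\mathbf u^\top\widetilde{\mathbf X}\|_2=\|\mathbf u\|$. Hence $\mathbb E\|\widetilde{\mathbf X}\|^4\lesssim(q+1)^2$.

**Lemma A.1.** *Let $\boldsymbol\gamma$ be a deterministic map from an interval to $\mathbb R^{q+1}$, with $\sup_t\|\boldsymbol\gamma(t)\|\le A$ and total variation at most $A'$. Then*
$$\Big\|\sup_t|\boldsymbol\gamma(t)^\top\widetilde{\mathbf X}|\Big\|_4\lesssim A\log n+A'n^{-2}.$$

*Proof.* Under (b), bound the supremum by $A\|\widetilde{\mathbf X}\|$. Under (a), take a maximal $A'n^{-3}$-separated subset of the range of $\boldsymbol\gamma$. It has at most $n^3+1$ points, so a union bound shows that the maximum over it has $L_4$ norm $\lesssim A\log n$. The approximation error is at most $A'n^{-3}\|\widetilde{\mathbf X}\|$. □

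### A.2. Proof of Proposition 3.1

Put $\epsilon_0^2=\epsilon^2/\log n$, so that $\epsilon_0\ge1/K$.

*Uniform deviation.* Let $(e,w)$ be either vector in (2.2), for one data point. The value $N_{\boldsymbol\tau}(e,w)$ is determined by the signs of the quantities $e-\tau_{aK}$ and $\tau_j-\tau_{aK}-w$. These are at most $2K^5$ affine functions of $(\mathbf b,\mathbf d,\boldsymbol\tau)\in\mathbb R^{2q+K^3-1}$. Each of the two classes of events therefore has
$$\log\mathcal S\lesssim(q+K^3)\log n.$$
By (A.1), with probability at least $1-4/n$, all the square roots in $T_k$ are within $\mathcal O(\epsilon_0)$ of their population values, uniformly in $\mathbf b,\mathbf d,C$. On this event, $T_k(\widehat{\mathbf B}_k)\le T_k(\mathbf B_k)\lesssim\epsilon_0$.

Now freeze $\mathbf b=\widehat{\mathbf B}_k$ and $\mathbf d=\widehat{\mathbf B}_k-\mathbf B_k$, and put $W=\mathbf d^\top(\mathbf X-\mathbf X')$. Since $W$ is symmetric and independent of $E$, the population laws in (2.2) are those of $(E,W)$ and $(E-W,W)$. Thus, for every $C\in\mathcal C$, the probabilities $\pi=\mathbb P\{(E,W)\in C\}$ and $\pi'=\mathbb P\{(E-W,W)\in C\}$ satisfy $|\sqrt{\pi'}-\sqrt\pi|\lesssim\epsilon_0$. It follows that
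$$|\pi'-\pi|\lesssim\epsilon_0\sqrt\pi+\epsilon_0^2.\tag{A.2}$$

*Choice of test sets.* Take $\tau_j=F^\leftarrow(j/K^3)$. The number of finite knots in $I_a+w$ differs from $K^3F(I_a+w)$ by at most one. With $a$ the index of the cell containing $E$, put
$$y=K^2F(I_a+W)-1,\qquad\widehat y=N_{\boldsymbol\tau}(E,W)/K-1.$$
Then $|y-\widehat y|\le1/K$.

For $\lambda\ge2/K$, let $C\in\mathcal C$ correspond to the event $\{\widehat y\ge\lambda\}$ or to the event $\{\widehat y\le-\lambda\}$. Membership in $C$ depends on the first coordinate only through its cell. Therefore
$$|\pi'-\pi|=\big|\mathbb E[y\,\mathbb 1_C(E,W)]\big|\ge\lambda\pi/2.$$
By (A.2), $\pi\lesssim\epsilon_0^2/(\lambda^2\wedge\lambda)$. Hence
$$\mathbb P(|y|\ge\lambda)\lesssim\frac{\epsilon_0^2}{\lambda^2\wedge\lambda}$$
for $\lambda\ge4/K$. For smaller $\lambda$ this bound is trivial, because $\epsilon_0\ge1/K$.

Thus $\mathbb P(y^2\wedge|y|\ge t)\lesssim\epsilon_0^2/t$ for all $t>0$. Since $|y|\le K^2$, integration gives
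$$\mathbb EH^2(W)=\mathbb E\big(\sqrt{1+y}-1\big)^2\le\mathbb E(y^2\wedge|y|)\lesssim\epsilon_0^2\log n=\epsilon^2.\qquad\square$$

### A.3. Proof of Proposition 3.2

If $\mathbf d=\mathbf 0$, take $v_0=s=0$ and $c=0$. Otherwise let $\sigma^2=\operatorname{var}(\mathbf d^\top\mathbf X)>0$, $W=\mathbf d^\top(\mathbf X-\mathbf X')$ and $s=M\sigma$.

*Two reference shifts.* Symmetry and the inequalities of Paley–Zygmund and Chebyshev give $\mathbb P(\sigma\le W\le C\sigma)\gtrsim1$ for a constant $C$. Because $\mathbf d$ is good, there is
$$s_0\in[\sigma,C\sigma]\quad\text{with}\quad H(s_0)\lesssim\epsilon.$$
For large $n$, $s_0\le s$. By the inequalities of Markov and Chebyshev, there is also a value $v_0$ of $\mathbf d^\top\mathbf X'$, within $2\sigma$ of its mean, such that $V=\mathbf d^\top\mathbf X-v_0$ satisfies $\mathbb EH^2(V)\lesssim\epsilon^2$.

We have $V/\sigma=\mathbf u^\top\widetilde{\mathbf X}$ with $\|\mathbf u\|\le3$, and hence
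$$\mathbb P(|V|>s)^{1/2}+\mathbb E\big[(V/\sigma)^2\,\mathbb 1\{|V|>s\}\big]\lesssim\epsilon^2M^2.\tag{A.3}$$
Indeed, the left side is $\mathcal O(1/n)$ under (a), and $\mathcal O(M^{-2})=\mathcal O(\epsilon^2M^2)$ under (b). This proves the third claim.

*Mass of short intervals.* An interval $I$ consists of whole cells and at most two partial cells. Therefore
$$|F(I+w)-F(I)|\le2K^{-2}+\sum_{a:\,I_a\cap I\ne\emptyset}|F(I_a+w)-F(I_a)|.\tag{A.4}$$
The sum over all cells is at most $2H(w)$, and $K^{-2}\le\epsilon^2$. Taking $I=(-\infty,t]$ and $w=s_0$ gives $g(s_0)\lesssim\epsilon$. An interval of length $|v|$ is covered by at most $1+|v|/s_0$ intervals of length $s_0$, so
$$g(v)\lesssim\epsilon(1+|v|/\sigma).\tag{A.5}$$
This proves the first claim.

*Oscillation of increments.* Let $o(e,w)$ be the oscillation of $D_w$ on $[e-s,e+s]$. Let $\mathcal A(e)$ index the cells that meet this window.

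Fix $|w|\le s$. By (A.5), the union of these cells has mass $\lesssim\epsilon M$, and so does its translate by $w$. For $t<t'$,
$$D_w(t')-D_w(t)=F((t,t']+w)-F((t,t']).$$
Hence (A.4) and the Cauchy–Schwarz inequality give
$$o(e,w)^2\lesssim\epsilon^4+\epsilon M\sum_{a\in\mathcal A(e)}H_a^2(w).$$
By (A.5) again, $\mathbb P\{a\in\mathcal A(E)\}\le K^{-2}+2g(s)\lesssim\epsilon M$ for every $a$. Consequently
$$\mathbb E\,o(E,w)^2\lesssim\epsilon^4+\epsilon^2M^2H^2(w),\qquad|w|\le s.\tag{A.6}$$

*Linearity.* For all $e$ and $v$,
$$\int_0^{s_0}D_v(e+u)\,du=\int_0^vD_{s_0}(e+u)\,du,$$
because both sides are the same mixed second difference of a primitive of $F$. Set $c(e)=D_{s_0}(e)/s_0$. Dividing the identity by $s_0$ shows that
$$r(e,v)\le o(e,v)+\frac{|v|}{s_0}\,o(e,s_0),\qquad|v|\le s.$$
Since $E$ and $V$ are independent, (A.6) yields
$$\mathbb E\big[r(E,V)^2\,\mathbb 1\{|V|\le s\}\big]\lesssim\epsilon^4M^2.$$
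For $|v|>s$, (A.5) gives $r(e,v)\lesssim\epsilon|v|/\sigma$. By (A.3), this region also contributes $\mathcal O(\epsilon^4M^2)$. □

### A.4. Proof of Proposition 3.3

Drop the index $l$, and let $j$ range over $S_l$. Apply Proposition 3.2 to $\mathbf d=\widehat{\mathbf B}_k-\mathbf B_k$. Adding a constant to all residuals leaves the adjusted ranks unchanged. We may therefore take $\widehat E=E-V$ and $\widehat E_j=E_j-V_j$. We may also regress on $\widetilde{\mathbf X}_j$ instead of $(1,\mathbf X_j)$.

*The event $\Omega$.* Let $\boldsymbol\Sigma=m^{-1}\sum_j\widetilde{\mathbf X}_j\widetilde{\mathbf X}_j^\top$, and let $\boldsymbol\Sigma_{-j}$ be the same expression without its $j$th term. We use the small-ball argument of [9].

By the Paley–Zygmund inequality, $\mathbb P(|\mathbf u^\top\widetilde{\mathbf X}|\ge1/2)\ge c_1$ for all unit $\mathbf u$ and a constant $c_1>0$. For these events the right side of (A.1) is $\mathcal O(\epsilon)=o(1)$. So, with probability at least $1-2/n$, each of them contains at least $c_1m/2$ sample points. The event
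$$\Omega=\{\boldsymbol\Sigma_{-j}\succeq(c_1/16)\,\mathbf I\text{ for all }j\}$$
therefore has probability at least $1-2/n$.

*Decomposition.* On $\Omega$, let $\mathcal L(y_j)=\boldsymbol\Sigma^{-1}m^{-1}\sum_j\widetilde{\mathbf X}_jy_j$ be the least squares coefficient vector for responses $(y_j)$. It satisfies $\|\mathcal L(y_j)\|^2\lesssim m^{-1}\sum_jy_j^2$.

We have $U=F(\widehat E+V)$ and $\mathbb P(\widehat E_j\le t\mid\mathbf X_j)=F(t+V_j)$. On $\Omega$, define
$$\xi=\widetilde{\mathbf X}^\top\mathcal L\big(\mathbb 1\{\widehat E_j\le\widehat E\}-F(\widehat E+V_j)\big),\qquad\beta=\widetilde{\mathbf X}^\top\mathcal L\big(F(\widehat E+V_j)\big)-F(\widehat E+V),$$
and set both to zero off $\Omega$.

*Bounds on $\beta$.* Least squares reproduces affine functions of $\mathbf X$. So on $\Omega$, for every real $c$,
$$\beta=\widetilde{\mathbf X}^\top\boldsymbol\gamma_c(\widehat E)-\{D_V(\widehat E)-cV\},\qquad\boldsymbol\gamma_c(t)=\mathcal L\big(D_{V_j}(t)-cV_j\big).$$
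Each $D_{V_j}$ has total variation at most $2$, so $\boldsymbol\gamma_c$ has total variation $\lesssim\sqrt m$.

First take $c=0$. Then $\sup_t\|\boldsymbol\gamma_0(t)\|^2\lesssim m^{-1}\sum_jg(V_j)^2$. Lemma A.1, applied conditionally on the block, gives $\|\beta\|_4\lesssim\epsilon\log n$.

Next condition on the block and on $E=e$, which leaves the law of $\mathbf X$ unchanged, and take $c=c(e)$. If $|V|\le s$, then $\widehat E\in[e-s,e+s]$. On that interval,
$$\|\boldsymbol\gamma_{c(e)}(t)\|^2\lesssim m^{-1}\sum_jr(e,V_j)^2.$$
Lemma A.1 and Proposition 3.2 give
$$\mathbb E\big[\beta^2\mathbb 1\{|V|\le s\}\big]\lesssim\log^2(n)\,\mathbb E\,r(E,V)^2+n^{-3}\lesssim\Delta_n.$$
Finally, $\mathbb E[\beta^2\mathbb 1\{|V|>s\}]\le\|\beta\|_4^2\,\mathbb P(|V|>s)^{1/2}\lesssim\Delta_n$.

*Bounds on $\xi$.* Given $(\mathbf X,\mathbf E)$ and the covariates of the block, $\xi$ is a weighted sum of independent centered variables bounded by one. The squared weights add up to
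$$\widetilde{\mathbf X}^\top\boldsymbol\Sigma^{-1}\widetilde{\mathbf X}/m\lesssim\|\widetilde{\mathbf X}\|^2/m.$$
Hence $\mathbb E\xi^4\lesssim(q+1)^2/m^2\lesssim\epsilon^4$. This completes the proof of (3.1).

For (3.2), condition on the other two blocks and put $\boldsymbol\gamma(t)=\mathbb E_0[w\widetilde{\mathbf X}\,\mathbb 1\{t\le\widehat E\}]$. By Bessel's inequality, $\|\boldsymbol\gamma(t)\|^2\le\mathbb E_0w^2$. The total variation of $\boldsymbol\gamma$ is at most $\{(q+1)\mathbb E_0w^2\}^{1/2}$. On $\Omega$,
$$\mathbb E_0[w\xi]=\frac1m\sum_j\widetilde{\mathbf X}_j^\top\boldsymbol\Sigma^{-1}\big\{\boldsymbol\gamma(\widehat E_j)-\mathbb E[\boldsymbol\gamma(\widehat E_j)\mid\mathbf X_j]\big\}.$$
Given the covariates of the block, the summands are independent and centered. By the Sherman–Morrison formula, $\boldsymbol\Sigma^{-1}\widetilde{\mathbf X}_j$ equals $\boldsymbol\Sigma_{-j}^{-1}\widetilde{\mathbf X}_j$ times a scalar in $(0,1]$. Thus
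$$\mathbb E(\mathbb E_0[w\xi])^2\le\frac1{m^2}\sum_j\mathbb E\Big[\mathbb 1\{\boldsymbol\Sigma_{-j}\succeq(c_1/16)\mathbf I\}\sup_t\big(\widetilde{\mathbf X}_j^\top\boldsymbol\Sigma_{-j}^{-1}\boldsymbol\gamma(t)\big)^2\Big].$$
Since $\boldsymbol\Sigma_{-j}$ is independent of $\widetilde{\mathbf X}_j$, Lemma A.1 bounds the right side by a constant times $m^{-1}\log^2(n)\,\mathbb E_0w^2$. Integrating over the other two blocks gives (3.2). □

### A.5. Proof of Theorem 3.4

Take $(k,k')=(1,2)$, $\rho=r_{12}$ and $\mathbf U=(U_1,U_2)$. By Proposition 3.1, we may condition on $S_0$ and assume that both regression errors are good.

*Properties of $\Psi_\varrho$.* Gaussian integration by parts gives
$$\partial_\varrho\mathcal P_\varrho\varphi(z)=z\mathcal P_\varrho\varphi'(z)-\varrho\mathcal P_\varrho\varphi''(z),\qquad\mu'(\varrho)=\mathbb E[\varphi'(G)\mathcal P_\varrho\varphi'(G)]\in[1-4\Phi(-L),1].\tag{A.7}$$
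Both $\Psi_\varrho$ and $\partial_\varrho\Psi_\varrho$ vary with $z_j$ only on $[-2L,2L]$. There their $z$-derivatives of order at most four are bounded by a polynomial in $L$. On the corresponding range, the first four derivatives of $\Phi^{-1}$ are $e^{\mathcal O(L^2)}$. Hence all $\mathbf u$-derivatives of order at most four of both functions are bounded, uniformly in $\varrho$, by
$$A_n=e^{\mathcal O(L^2)}=(\log n)^{o(1)}.$$

The derivative of $\Psi_\rho$ with respect to $z_1$ is $\varphi'(z_1)\{\varphi(z_2)-\mathcal P_\rho\varphi(z_1)\}$. Therefore
$$\mathbb E\Psi_\rho(\mathbf U)=0,\qquad\mathbb E[\partial_k\Psi_\rho(\mathbf U)\mid U_k]=0,\quad k=1,2.\tag{A.8}$$

By the Gaussian Poincaré inequality,
$$\big\|\chi_\rho(G)-\tfrac\rho2(G^2-1)\big\|_2\le\|\varphi(G)-G\|_2+\|\{1-\varphi'(G)\}G\|_2\to0.$$
Also $\|\varphi(Z_1)\varphi(Z_2)-Z_1Z_2\|_2\lesssim\|\varphi(G)-G\|_4\to0$. Hence $\|\Psi_\rho(\mathbf U)-\psi_{12}(\mathbf Z)\|_2\to0$, uniformly in $\rho$. Both variables are centered and $n'/n\to1$, so
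$$\frac1{n'}\sum_{i\in S_4}\Psi_\rho(\mathbf U_i)=\frac1n\sum_{i\in[n]}\psi_{12}(\mathbf Z_i)+o_{\rm p}(n^{-1/2}).\tag{A.9}$$

*Expansion of $J^\circ$.* For $\mathbf u\in\mathbb R^2$, put $\boldsymbol\zeta^l=\mathbf u^l-\mathbf u$, $|\zeta|=\sum_l\|\boldsymbol\zeta^l\|$ and
$$\Gamma=\frac13\sum_lJ'(\mathbf u)[\boldsymbol\zeta^l]+\frac16\sum_{l<l'}J''(\mathbf u)[\boldsymbol\zeta^l,\boldsymbol\zeta^{l'}]+\frac16J'''(\mathbf u)[\boldsymbol\zeta^1,\boldsymbol\zeta^2,\boldsymbol\zeta^3].$$
Differentiate $J(\mathbf u)+\Gamma$ in $\mathbf u$, holding the $\mathbf u^l$ fixed. All terms cancel except $\frac16J^{(4)}(\mathbf u)[\,\cdot\,,\boldsymbol\zeta^1,\boldsymbol\zeta^2,\boldsymbol\zeta^3]$. At $\mathbf u=\bar{\mathbf u}$, the expression $J(\mathbf u)+\Gamma$ equals (2.3), because $\sum_l\mathbf h^l=\mathbf 0$. Integrating from $\mathbf u$ to $\bar{\mathbf u}$ gives
$$|J^\circ-J(\mathbf u)-\Gamma|\lesssim\sup\|J^{(4)}\|\,|\zeta|^4.\tag{A.10}$$

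*The estimating function at the truth.* Take $J=\Psi_\rho$ and $\mathbf u=\mathbf U$. Let $\boldsymbol\zeta^l$ have the coordinates $\beta^{(l)}_k+\xi^{(l)}_k$ from Proposition 3.3. On $\Omega_1\cap\Omega_2\cap\Omega_3$ these are the errors of the adjusted ranks. By (3.1),
$$\mathbb E|\zeta|^4\lesssim\epsilon^4\log^4n\le\Delta_n.$$
So the average over $S_4$ of the remainders in (A.10) is $\mathcal O_{\rm p}(A_n\Delta_n)$.

We have $|\Gamma|\lesssim A_n|\zeta|$ if $|\zeta|\le1$, and $|\Gamma|\lesssim A_n|\zeta|^4$ otherwise. Given $S_1,S_2,S_3$, the copies $\Gamma_i$, $i\in S_4$, are i.i.d. Treating the two regions separately gives
$$\mathbb E\Big|\frac1{n'}\sum_{i\in S_4}\Gamma_i-\mathbb E_0\Gamma\Big|\lesssim A_n\big(n^{-1/2}\epsilon\log n+\Delta_n\big).$$

It remains to bound $\mathbb E_0\Gamma$. We expand it in coordinates and suppress the coordinate indices. Below, $f$ denotes a partial derivative of $\Psi_\rho$ at $\mathbf U$, so $|f|\le A_n$.

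- The linear terms vanish by (A.8). Indeed, the $k$th coordinate of $\boldsymbol\zeta^l$ depends on the generic observation only through $(\mathbf X,E_k)$. Moreover, $\mathbf X$ is independent of $\mathbf E$, and $E_k=F_k^\leftarrow(U_k)$ almost surely.
- A quadratic term has the form
$$\mathbb E_0[f\zeta^1\zeta^2]=\mathbb E_0[f\beta^{(1)}\beta^{(2)}]+\mathbb E_0[(f\beta^{(1)})\xi^{(2)}]+\mathbb E_0[(f\zeta^2)\xi^{(1)}].$$
By (3.1) and (3.2), its $L_1$ norm is $\lesssim A_n(\Delta_n+m^{-1/2}\epsilon\log^2n)$.
- A cubic term is $\mathbb E_0[w\beta^{(1)}]+\mathbb E_0[w\xi^{(1)}]$ with $w=f\zeta^2\zeta^3$. Since $\|w\|_2\lesssim A_n\epsilon^2\log^2n\le A_n\Delta_n^{1/2}$, it obeys the same bound.

Collecting these estimates,
$$\Lambda_n(\rho)=\frac1{n'}\sum_{i\in S_4}\Psi_\rho(\mathbf U_i)+\mathcal O_{\rm p}\big(\Delta_n\log n+n^{-1/2}\epsilon\log^4n\big).\tag{A.11}$$
By Young's inequality, $n^{-1/2}\epsilon\log^4n\le\epsilon^4+o(n^{-1/2})$. Under (a),
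$$\Delta_n\log n\lesssim(q/n)^2\log^{11}n+n^{-4/5}\log^{11}n.$$
Under (b), $q$ is bounded and $\Delta_n\log n=\epsilon^3\log^3n=o(n^{-1/2})$. By (A.9) and (A.11), $\Lambda_n(\rho)$ has the form of the right side of (3.3). In particular, $\Lambda_n(\rho)=o_{\rm p}(1)$.

*Solving the equation.* The map $J\mapsto J^\circ$ is linear. For $J=\partial_\varrho\Psi_\varrho$, (2.3) gives $|J^\circ-J(\mathbf U)|\lesssim A_n(|\zeta|+|\zeta|^3)$, uniformly in $\varrho$. The average of this bound over $S_4$ is $\mathcal O_{\rm p}(A_n\epsilon\log n)=o_{\rm p}(1)$.

The function $(\partial_\varrho\chi_\varrho)\circ\Phi^{-1}$ has integral zero on $(0,1)$ and Lipschitz constant at most $A_n$. Its average over the $U_{i,k}$ is therefore bounded by $A_n$ times their Kolmogorov distance from the uniform law. This is $\mathcal O_{\rm p}(A_nn^{-1/2})$, uniformly in $\varrho$. With (A.7), we obtain
$$\sup_{|\varrho|<1}|\Lambda_n'(\varrho)+1|=o_{\rm p}(1).$$
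Since $|\rho|\le1-1/\kappa$, the function $\Lambda_n$ has a unique zero with probability tending to one. The mean value theorem gives $\widetilde r_{n,12}-\rho=\{1+o_{\rm p}(1)\}\Lambda_n(\rho)$. This proves (3.3), and (3.4) follows from (2.1). □

## B. Proofs for Section 4

### B.1. Proof of Theorem 4.1

*A periodic function with Gaussian moments.* Fix an integer $D\ge4/(1-\alpha)$, and let $G$ be standard normal. We claim that there is a $C^\infty$ function $Q$ of period one with
$$\int_0^1Q(t)^j\,dt=\mathbb EG^j,\qquad1\le j<D.\tag{B.1}$$

The $D$-point Gauss–Hermite rule has these moments and positive weights. Add to it a small multiple of Lebesgue measure on the convex hull of its nodes. Then restore the moments of order $0,\dots,D-1$ by solving a Vandermonde system for the weights, which remain positive. The resulting law has a continuous quantile function on $[0,1]$. Composing it with $t\mapsto2\operatorname{dist}(t,\mathbb Z)$ gives a continuous, nonconstant, periodic solution $Q_0$ of (B.1).

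The functions $1,Q_0,\dots,Q_0^{D-2}$ are linearly independent. So there are trigonometric polynomials $e_1,\dots,e_{D-1}$ for which the matrix $[\int_0^1Q_0^{j-1}e_l]_{j,l}$ is invertible. By the implicit function theorem, every smooth periodic function uniformly close to $Q_0$ can be corrected by a combination of the $e_l$ so as to satisfy (B.1). This proves the claim.

*The two laws.* Put
$$\sigma^2=\frac q{36n},\qquad\eta=\frac\sigma{\log n},\qquad\delta=\eta^2,\qquad\nu^2=1-\delta^2,\qquad h(e)=e+\delta Q(e/\eta).$$
Then $h'=1+\mathcal O(\eta)$ and $h''=\mathcal O(1)$, uniformly on $\mathbb R$. Let $E_2$ and $G$ be independent standard normal variables, and define $E_1$ by
$$\text{law 0:}\quad E_1=E_2+G,\qquad\qquad\text{law 1:}\quad h(E_1)=E_2+\nu G.$$
Both laws have Gaussian copulas, with $\rho_0=2^{-1/2}$ and $\rho_1=(2-\delta^2)^{-1/2}$. Thus
$$\rho_1-\rho_0\ge\frac{\delta^2}6\gtrsim\frac{q^2}{n^2\log^4n}.\tag{B.2}$$
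Under law 1, $F_1=\Phi(h/\sqrt{1+\nu^2})$, whose first two derivatives are uniformly bounded. This proves (i).

Let $N=E_1-E_2$ and $\Phi_\nu=\Phi(\cdot/\nu)$. Given $E_2=z$, the variable $N$ is standard normal under law 0. Under law 1 it has distribution function
$$F_z(y)=\Phi_\nu\big(y+\delta Q((y+z)/\eta)\big).$$
Write $F_z'=(1+g_z)\phi$. Direct calculation gives $|\log(1+g_z(y))|\lesssim\eta+\delta(1+y^2)$. Hence, uniformly in $z$,
$$\int g_z\phi=0,\qquad\int g_z^2\phi\lesssim\eta^2.\tag{B.3}$$

*Smoothing at scale $\sigma$ removes $g_z$.* Write a standard normal variable as $N=N^\circ+\sigma G$, with $N^\circ\sim\mathcal N(0,1-\sigma^2)$ independent of $G$. Let $\bar g_z(N^\circ)=\mathbb E[g_z(N)\mid N^\circ]$. We claim that
$$\sup_z\mathbb E|\bar g_z(N^\circ)|\le n^{-2}.\tag{B.4}$$

Put $f(y)=\mathbb E[\operatorname{sign}\bar g_z(N^\circ)\mid N=y]$. Given $N=y$, the variable $N^\circ$ is normal with mean $(1-\sigma^2)y$ and variance $\sigma^2(1-\sigma^2)$. Since $\int|\phi^{(i)}|\le\sqrt{i!}$, it follows that $\sup|f^{(i)}|\le\sqrt{i!}\,\sigma^{-i}$. Also
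$$\mathbb E|\bar g_z(N^\circ)|=\int fg_z\phi=-\int f'\,(F_z-\Phi).$$

We have $\Phi(y)=\mathbb E\Phi_\nu(y+\delta G)$. Taylor expansion in $\delta$ of this expression and of $F_z$, with $\nu$ held fixed, gives
$$F_z(y)-\Phi(y)=\sum_{j=1}^{D-1}\frac{\delta^j}{j!}\,\Phi_\nu^{(j)}(y)\,Q_j\Big(\frac{y+z}\eta\Big)+\operatorname{rem}_z(y),\qquad\int|\operatorname{rem}_z|\lesssim\delta^D.$$
Here $Q_j=Q^j-\mathbb EG^j$ has mean zero by (B.1). The remainder contributes $\mathcal O(\delta^D/\sigma)=\mathcal O(n^{-3})$.

A continuous mean-zero function of period one has a mean-zero periodic primitive with no larger supremum norm. Moreover, $\int|\Phi_\nu^{(i+1)}|\le\sqrt{i!}\,\sigma^{-i}$. Integrating by parts $\ell$ times and applying Leibniz's rule, we bound the contribution of the $j$th term by a constant times
$$\delta^j\eta^\ell\int\big|(f'\Phi_\nu^{(j)})^{(\ell)}\big|\le\delta^j\eta^\ell\,2^\ell\sqrt{(\ell+j)!}\;\sigma^{-\ell-j}\le\Big(\frac2{\log n}\Big)^\ell(\ell+D)^{(\ell+D)/2}.$$
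For $\ell=\lceil\log n\rceil$, this is smaller than any fixed negative power of $n$. This proves (B.4).

*The design.* Let $\mathbb X$ be the $n\times q$ design matrix, and let $\mathbb X_A$ consist of its rows in $A\subset[n]$. Put $k_0=\lfloor q/\log^{3/2}n\rfloor$.

The singular values of a standard Gaussian $a\times b$ matrix with $a\ge b$ lie in $[\sqrt a-\sqrt b-t,\ \sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$ [7, Theorem II.13]. Because $k_0\log n=o(q)$, a union bound shows that, with probability tending to one,
$$\mathbb X^\top\mathbb X\preceq8n\,\mathbf I,\qquad\mathbb X_A\mathbb X_A^\top\succeq\frac q4\,\mathbf I\quad\text{for all }1\le|A|\le k_0.\tag{B.5}$$

*Comparison of the mixtures.* Under both laws, take $\mathbf B_2=\mathbf 0$ and draw $\mathbf B_1\sim\mathcal N_q(\mathbf 0,\mathbf I/n)$ independently of everything else. The data are equivalent to $(\mathbb X,\mathbf z,\mathbf O)$, where
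$$\mathbf z=(E_{i,2})_{i\in[n]},\qquad\mathbf O=\mathbb X\mathbf B_1+\mathbf N,\qquad\mathbf N=(E_{i,1}-E_{i,2})_{i\in[n]}.$$
The law of $(\mathbb X,\mathbf z)$ is the same in both mixtures. Condition on it, with $\mathbb X$ satisfying (B.5), and take all expectations under law 0.

The likelihood ratio of $(\mathbf B_1,\mathbf N)$ is $\prod_i\{1+g_{z_i}(N_i)\}$. So twice the total variation distance between the two laws of $\mathbf O$ equals
$$\mathbb E\Big|\sum_{A\ne\emptyset}\mathbb E[g_A\mid\mathbf O]\Big|,\qquad g_A=\prod_{i\in A}g_{z_i}(N_i).\tag{B.6}$$

Consider first the sets with $|A|>k_0$. By (B.3) the $g_A$ are orthogonal, and for a constant $C$,
$$\mathbb E\Big(\sum_{|A|>k_0}g_A\Big)^2\le\sum_{j>k_0}\frac{(Cn\eta^2)^j}{j!}\le\sum_{j>k_0}\Big(\frac{eCn\eta^2}{k_0}\Big)^j\to0,$$
because $n\eta^2/k_0\lesssim(\log n)^{-1/2}$. Conditional expectation is a contraction, so these sets contribute $o(1)$ to (B.6).

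Now let $1\le|A|\le k_0$. Given $\mathbf O$, the vector $\mathbf N_A$ is Gaussian with covariance matrix
$$\mathbb X_A(\mathbb X^\top\mathbb X+n\mathbf I)^{-1}\mathbb X_A^\top\succeq\sigma^2\mathbf I,$$
by (B.5). The joint law of $(\mathbf N_A,\mathbf O)$ can thus be realized with $\mathbf N_A=\mathbf N_A^\circ+\sigma\mathbf G_A$, where $\mathbf G_A$ is standard normal and independent of $(\mathbf N_A^\circ,\mathbf O)$. Since $\mathbf N_A$ is standard normal, $\mathbf N_A^\circ\sim\mathcal N(\mathbf 0,(1-\sigma^2)\mathbf I)$. By (B.4),
$$\mathbb E\big|\mathbb E[g_A\mid\mathbf O]\big|\le\prod_{i\in A}\mathbb E|\bar g_{z_i}(N_i^\circ)|\le n^{-2|A|}.$$
These sets contribute at most $(1+n^{-2})^n-1=o(1)$.

The total variation distance between the two mixtures therefore tends to zero. The two error probabilities of any test then sum to at least $1-o(1)$. Apply this to the test that selects the $\rho_j$ nearer to $\check r_n$, and use (B.2). Bounding each average over $\mathbf B$ by the supremum proves (ii). □

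### B.2. Proof of Proposition 4.2

We have $\mathbf R\mathbf A_j=\mathbf G_j+\mathbf R\mathbf G_j\mathbf S+\dot{\mathbf R}_j\mathbf S$. By the definition of $\mathbf G_j$, this matrix has zero diagonal at every parameter value. Also $\mathbf R\mathbf A_{j'}\mathbf R=\mathbf G_{j'}\mathbf R+\mathbf R\mathbf G_{j'}+\dot{\mathbf R}_{j'}$. It follows that
$$\operatorname{tr}(\mathbf A_j\mathbf R)=0,\qquad I^*_{jj'}=\tfrac12\operatorname{tr}(\mathbf A_j\mathbf R\mathbf A_{j'}\mathbf R)=\tfrac12\operatorname{tr}(\mathbf A_j\dot{\mathbf R}_{j'}).$$

The first identity lets us replace $\widetilde{\mathbf R}_n$ by $\widetilde{\mathbf R}_n-\mathbf R(\boldsymbol\theta_n^*)$ in the update. Expand $\mathbf R(\boldsymbol\theta_n^*)$ around $\boldsymbol\theta$, and use the second identity and the continuity of $\mathbf A_j$ and $\mathbf I^*$. This gives
$$\widetilde{\boldsymbol\theta}_n-\boldsymbol\theta=\mathbf I^*(\boldsymbol\theta)^{-1}\Big(\tfrac12\operatorname{tr}\{\mathbf A_j(\widetilde{\mathbf R}_n-\mathbf R)\}\Big)_{j\in[d]}+o_{\rm p}(n^{-1/2}).$$

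With $\mathbf D=\operatorname{diag}(z_1^2,\dots,z_p^2)$, the matrix $[\psi_{kk'}(\mathbf z)]$ equals $\mathbf z\mathbf z^\top-\frac12(\mathbf D\mathbf R+\mathbf R\mathbf D)$. Its trace against $\mathbf A_j$ is $\mathbf z^\top\mathbf A_j\mathbf z$, because $\mathbf R\mathbf A_j$ has zero diagonal. Substituting (3.3) completes the proof. □

## References

[1] Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 207:425–517.

[2] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375.

[3] Brown, D. J. and Wegkamp, M. H. (2002). Weighted minimum mean-square distance from independence estimation. *Econometrica*, 70:2035–2051.

[4] Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. In *Proc. 53rd ACM Symposium on Theory of Computing*.

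[5] Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Rev. Econ. Stud.*, 86:1095–1122.

[6] Chernozhukov, V., Fernández-Val, I., Meier, J., van Vuuren, A. and Vella, F. (2024). Conditional rank-rank regression. arXiv:2407.06387.

[7] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

[8] Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli*, 3:55–77.

[9] Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015:12991–13008.

[10] Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *Ann. Statist.*, 24:307–335.

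[11] Manski, C. F. (1983). Closest empirical distribution estimation. *Econometrica*, 51:305–319.

[12] Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics (Saint-Flour, 1998)*, Lecture Notes in Math. 1738. Springer.

[13] Neumeyer, N. and Omelka, M. (2023). Generalized Hadamard differentiability of the copula mapping and its applications. arXiv:2303.16260.

[14] Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

[15] Omelka, M., Hudecová, Š. and Neumeyer, N. (2019). Maximum pseudo-likelihood estimation based on estimated residuals in copula semiparametric models. arXiv:1903.04221.

[16] Segers, J., van den Akker, R. and Werker, B. J. M. (2014). Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. *Ann. Statist.*, 42:1911–1940.

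[17] Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13:768–774.

[18] Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

[19] Zhao, Y., Gijbels, I. and Van Keilegom, I. (2020). Inference for semiparametric Gaussian copula model adjusted for linear regression using residual ranks. *Bernoulli*, 26:2815–2846.

[20] Zhao, Y., Gijbels, I. and Van Keilegom, I. (2022). Parametric copula adjusted for non- and semiparametric regression. *Ann. Statist.*, 50:754–780.
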